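# A Gaussian closure for one-pass SGD gives a time-averaged stochastic edge of stability in high dimensional nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability analysis predicts that SGD with learning rate $\eta$ and batch size $B$ cannot settle where the scaled Hessian trace $\hat{\mathcal K}=\eta\,\mathrm{tr}H/2B$ is large. Experiments suggest that a constraint of this kind also acts far from any minimum, and that cross-entropy has its own unexplained critical value. We prove such a constraint for one-pass SGD in high dimension. Our losses have bounded derivatives and depend on a bounded number of linear projections of the $P$ parameters. This covers softmax regression and fixed-width deep tanh networks. The features need only bounded eighth moments in every direction.

We first show that, for bounded training times and $\eta=O(\min(1,B/P))$, a deterministic recursion for a mean and a covariance describes SGD with error $O(P^{-1/6})$. We then prove that, from a Gaussian initialization with $B=o(P)$ and no weight decay, the time average of $\hat{\mathcal K}$ over sufficiently long runs obeys a ceiling that does not depend on the learning rate. For softmax regression with normalized, well-conditioned inputs and noisy labels we also prove a lower bound, so the long-run Hessian trace is of order $B/\eta$ at large $\eta/B$. With whitened inputs and random labels we compute the limiting plateau exactly. It grows like the logarithm of the number of classes.

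## 1 Introduction

How do the learning rate and the batch size control the curvature that a model meets during training? For full batch gradient descent, the largest Hessian eigenvalue typically rises to $2/\eta$ and stays there [1]. This *edge of stability* has been traced to a negative feedback along the top eigenvector [2].

With small batches, a large part of the spectrum matters. The second moments of linearized SGD can diverge even when every eigenvalue is far below $2/\eta$ [3–6]. Agarwala and Pennington [7] located this *stochastic edge of stability* (S-EOS) with a *noise kernel norm* $\mathcal K$. Its critical value is $1$, and its simplest estimator is $\eta/2B$ times the trace of the Gauss–Newton matrix. Their theory concerns linear models with MSE loss, but in their experiments $\mathcal K$ also stabilized in nonlinear networks. With cross-entropy on ImageNet, a hundredfold change in learning rate moved the estimator by a factor of about five, and the critical value appeared to be near $2$. They left general losses as an open direction.

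Later work measured related thresholds [8] and studied several mechanisms. Liao et al. [9] follow the top eigendirection under assumptions on a reference trajectory. Gess and Heydecker [10] analyze loss spikes in shallow networks with scalar inputs. Litman [11] gives an identity for the curvature along the update direction, and Emmanouilidis et al. [12] study stabilization driven by a vanishing cross-entropy loss. To our knowledge, the trace constraint has not been proved along the trajectories of a general class of nonlinear models.

A separate line of work derives exact high dimensional limits of SGD, mostly for Gaussian inputs or Gaussian mixtures [13–16]. The closest extension, by Gheissari and Jagannath [17], treats mixtures of product distributions with coordinate-delocalized initializations and class means. Schmid and Murray [18] propose equations for the parameter mean and covariance of a general model. They obtain these by truncating an expansion in the fluctuations, and test them numerically.

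In this work we connect the two subjects. For the one-pass models of Assumption 2.1 we prove the following:

- **A Gaussian closure is asymptotically exact over bounded training times** (Theorem 2.2). The features may have dependent coordinates, and the labels may depend on them arbitrarily.
- **The S-EOS constrains nonlinear trajectories on average** (Theorem 3.2). From a Gaussian initialization with $B=o(P)$, a generalized estimator has ceiling $1$ and the trace estimator has an explicit ceiling, up to explicit corrections for run length and weight decay. Convexity, interpolation and convergence are not assumed.
- **Cross-entropy has a plateau** (Theorem 4.1). For softmax regression with normalized, well-conditioned inputs and noisy labels, the long-run average of $\hat{\mathcal K}$ at large $\eta/B$ lies between two positive constants that do not depend on $\eta/B$.

We end with the limits of these results. All proofs are in the appendices.

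## 2 A Gaussian closure for SGD

The analysis of the S-EOS in linear regression works because the second moments obey a closed equation. In this section we show that the first two moments close for nonlinear models too, once the dimension is large.

### 2.1 Model and assumptions

Let $\theta\in\mathbb R^P$. An example $x$, which includes its label, determines a matrix $J_x\in\mathbb R^{n\times P}$ and a function $f_x:\mathbb R^n\to\mathbb R$. The per-example and population losses are
$$\ell_x(\theta)=f_x(J_x\theta),\qquad \mathcal L(\theta)=\mathbb E_x\,\ell_x(\theta),$$
and we take $\mathcal L$ to be finite. With i.i.d. examples $x_{t,i}$, a deterministic schedule $\eta_t$ and weight decay $\rho$, SGD is
$$\theta_{t+1}=(1-\eta_t\rho)\theta_t-\frac{\eta_t}{B}\sum_{i=1}^B\nabla\ell_{x_{t,i}}(\theta_t).\tag{1}$$
A run of $N$ steps has *training time* $T=\sum_{t<N}\eta_t$.

**Assumption 2.1.** There is a constant $\kappa\ge1$ such that:

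1. each $f_x$ is $C^5$, and its derivatives of orders $1$ to $5$ are bounded by $\kappa$;
2. $(\mathbb E_x|J_xv|^8)^{1/8}\le\kappa|v|$ for all $v\in\mathbb R^P$;
3. $0<\eta_t\le\kappa\min(1,B/P)$, $\;0\le\rho\le\kappa$ and $\eta_t\rho\le1$;
4. $\theta_0\sim\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0\preceq\kappa^2I/P$, where $\Sigma_0=0$ is allowed.

Derivatives are measured in the operator norm of multilinear forms. We write $M$ for constants that depend only on $\kappa$ and $n$, and $M_T$ for constants that may also grow with $T$. Neither depends on $P$, $B$ or $m_0$. The Hessian trace can be of order $P$, so condition 3 includes the scale $\eta/B\asymp1/P$ of the S-EOS.

Two families are of particular interest. Both have inputs $\phi\in\mathbb R^d$ satisfying
$$(\mathbb E|v\cdot\phi|^8)^{1/8}\le\kappa_0|v|\quad\text{for all }v.\tag{2}$$

- **Linear models.** Here $J_x\theta$ is the vector of logits, and the Hessian equals the Gauss–Newton matrix. Softmax regression is an example.
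- **Deep networks of fixed width.** Here $\theta=(W,u)$, where $W\in\mathbb R^{w\times d}$ is the first layer and $u$ holds the boundedly many other parameters. We set $J_x\theta=(W\phi,u)$, and all layers are trained. For tanh or erf activations, condition 1 holds after a truncation that SGD does not reach (Appendix B.4).

### 2.2 Dynamics of the mean and covariance

Let $\vartheta_t\sim\mathcal N(m_t,\Sigma_t)$ be independent of $x$, and define
$$b_t=\mathbb E\nabla\ell_x(\vartheta_t),\qquad H_t=\mathbb E\nabla^2\ell_x(\vartheta_t),\qquad Q_t=\mathbb E[\nabla\ell_x(\vartheta_t)\nabla\ell_x(\vartheta_t)^\top].$$
With $U_t=I-\eta_t(H_t+\rho I)$, the *Gaussian closure* is the deterministic recursion
$$m_{t+1}=(1-\eta_t\rho)m_t-\eta_tb_t,\qquad \Sigma_{t+1}=U_t\Sigma_tU_t+\frac{\eta_t^2}{B}Q_t.\tag{3}$$
In Appendix A we prove that it describes individual runs of SGD.

**Theorem 2.2.** *Under Assumption 2.1, let $\psi\in C^3(\mathbb R^P)$ have derivatives of orders $1$ to $3$ bounded by $1$. Then for all $t\le N$,*
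$$\mathbb E\big|\psi(\theta_t)-\mathbb E\psi(\vartheta_t)\big|+P^{-1/2}\,\mathbb E\|\nabla^2\mathcal L(\theta_t)-H_t\|_F\le M_TP^{-1/6}.$$

In particular, (3) determines the loss curve, the normalized Hessian trace and the bulk Hessian spectrum. The noise need not be small: the fluctuation $J_x(\vartheta_t-m_t)$ can be of order one, and (3) averages the full nonlinearity over it.

Compared with [17], we require bounded derivatives and obtain a recursion whose size grows with $P$. In return we need neither independent coordinates nor a delocalized initialization. Only the fluctuation around $m_t$ becomes Gaussian, while the signal $J_xm_t$ keeps whatever distribution the data give it.

## 3 The stochastic edge of stability along nonlinear trajectories

### 3.1 Noise kernel norm of the averaged Hessians

In a nonlinear model the Hessian of an example changes as the parameters fluctuate. The quantity that SGD constrains is its average,
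$$\bar H_{x,t}=\mathbb E_{\vartheta_t}\nabla^2\ell_x(\vartheta_t).$$
Define two operators on symmetric matrices and, when $\|U_t\|_{op}<1$, a noise kernel norm:
$$\mathcal A_tX=U_tXU_t,\qquad \mathcal B_tX=\frac{\eta_t^2}{B}\mathbb E_x[\bar H_{x,t}X\bar H_{x,t}],\qquad \mathcal K_t=\max\lambda\big[(I-\mathcal A_t)^{-1}\mathcal B_t\big].$$
This is the construction of [7], written in parameter space and without a diagonal approximation. For a quadratic loss, $\mathcal A_t+\mathcal B_t$ is the second moment operator of [3, 6], up to the lower order term $\eta_t^2H_tXH_t/B$.

**Proposition 3.1.** *Under Assumption 2.1 the following hold.*

*(a) If $\Sigma_0=\sigma^2I/P$ with $\sigma\ge1/\kappa$, then*
$$P^{-1}\mathrm{tr}\big[(\mathcal A_{N-1}+\mathcal B_{N-1})\cdots(\mathcal A_0+\mathcal B_0)I\big]\le(1+2\kappa^7T)^2.$$

*(b) At constant learning rate, every fixed point of (3) with $\Sigma\succ0$ and $\|U\|_{op}<1$ has $\mathcal K\le1$.*

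Thus the linear dynamics built from the averaged Hessians grows at most polynomially, at any batch size.

### 3.2 Self-stabilization of the trace

We now turn to quantities defined by SGD itself:
$$\hat{\mathcal K}_t=\frac{\eta_t}{2B}\mathrm{tr}\,\nabla^2\mathcal L(\theta_t),\qquad \mathcal S_t=\Big(\frac{\eta_t}{2B}\Big)^2\,\mathbb E\,\mathrm{tr}\big[\nabla^2\ell_x(\theta_t)\nabla^2\ell_x(\theta_t')\big].$$
The first is the trace estimator along a single run. In the second, $\theta'$ is an independent run, and the expectation covers $x$ and both runs. For a linear MSE model whose features have equal norms, $\mathcal S_t/\hat{\mathcal K}_t=\hat{\mathcal K}_t$. The ratio therefore generalizes the estimator of [7].

Write $\langle a\rangle=N^{-1}\sum_{t<N}a_t$. Set $\chi=1/2$ if $n=1$ and every $f_x$ is monotone, and $\chi=n$ otherwise. Our main result is proved in Appendix B.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\Sigma_0=\sigma^2I/P$ and $\sigma\ge1/\kappa$. Put*
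$$\beta=\frac{P}{2NB}\Big[\log(1+2\kappa^7T)+\rho T\Big].$$
*There is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le M_T(P^{-1/6}+B/P)$ such that*
$$\langle\mathcal S\rangle\le\langle\hat{\mathcal K}\rangle+\beta+\varepsilon,\qquad \frac{\langle\hat{\mathcal K}^2\rangle}{\chi}\le\langle\hat{\mathcal K}\rangle+\beta+\varepsilon.\tag{4}$$
*In particular,*
$$\langle\hat{\mathcal K}\rangle\le\chi+\beta+\varepsilon.\tag{5}$$

The factor $P/NB$ is the number of parameters per example seen. Without weight decay, $\beta$ is small once this factor is small compared with the inverse of the logarithm. At constant learning rate, weight decay adds $\eta\rho P/2B$, which is the regularizer's own contribution to the scaled trace.

Up to these corrections, the first inequality says that $\langle\mathcal S\rangle/\langle\hat{\mathcal K}\rangle$ has ceiling $1$ for every loss and architecture in our class. At an interpolating minimum, this is the condition obtained by testing the second moment operator on the identity [3, 6]. The theorem shows that it holds on average along the whole trajectory.

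The mechanism is a balance of entropy. Positive curvature lowers $\log\det\Sigma_t$ at a rate linear in the curvature. Curvature also turns parameter fluctuations into gradient noise, which raises $\log\det\Sigma_t$ at a rate at least quadratic in the curvature. Bounded gradients allow the entropy to grow only logarithmically, so the quadratic term cannot dominate on average. The argument is related to entropy production in statistical mechanics [19] and to the stationary relations of Yaida [20], but it does not assume stationarity.

For deep networks, the ceiling on the trace depends only on the width of the first layer.

**Corollary 3.3.** *Consider a tanh or erf network of fixed depth and widths, with first layer width $w$. Let the inputs satisfy (2), and use cross-entropy or MSE with bounded labels. Initialize as in Theorem 3.2, with $\sigma$ fixed and the $u$-part of $m_0$ bounded. Take $\rho=0$ and fix $\gamma=\eta d/B>0$. For every $\delta>0$ and every sufficiently large fixed $T$, a run of $N=\lfloor T/\eta\rfloor$ steps satisfies*
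$$\Pr\big(\langle\hat{\mathcal K}\rangle\le w+\delta\big)\to1\qquad\text{as }d\to\infty,\ B/d\to0.$$

When the gradient noise is non-degenerate, the run can be arbitrarily long and the initialization need not be random.

**Corollary 3.4.** *Let Assumption 2.1 hold with constant $\eta\ge B/(\kappa P)$. Suppose that $\mathbb E_x[\nabla\ell_x\nabla\ell_x^\top]\succeq I/\kappa$ at every $\theta$. Then*
$$\limsup_{N\to\infty}\mathbb E\langle\hat{\mathcal K}\rangle\le\chi+\frac{\eta\rho P}{2B}+o(1),$$
*where the last term vanishes as $P\to\infty$ and $B/P\to0$, uniformly in the initialization.*

## 4 Cross-entropy loss

A ceiling does not by itself explain why the trace estimator stays of order one over a wide range of learning rates. For softmax regression we can supply the lower bound as well.

### 4.1 A plateau at large learning rates

Consider $C$ classes, inputs with $|\phi|^2=d$, constant $\eta$ and $\rho=0$. Adding a constant to all logits has no effect, so we restrict to weights whose logits sum to zero. Then $n=C-1$ and $P=(C-1)d$. We again write $\gamma=\eta d/B$.

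**Theorem 4.1.** *Suppose that (2) holds, that $\mathbb E\phi\phi^\top\succeq\alpha I$ for some $\alpha>0$, and that each label has conditional probability at least $\alpha$ given $\phi$. There is a $c>0$, depending only on $C,\alpha,\kappa_0$, with the following property. Fix any $\gamma\ge1$ and $\delta>0$. If $d$ and $d/B$ are large enough, then from every deterministic initialization*
$$c\le\liminf_{N\to\infty}\mathbb E\langle\hat{\mathcal K}\rangle\le\limsup_{N\to\infty}\mathbb E\langle\hat{\mathcal K}\rangle\le\delta+\begin{cases}1/2,&C=2,\\ C-1,&C\ge3.\end{cases}$$

Neither bound depends on $\gamma$. The long-run Gauss–Newton trace is therefore of order $B/\eta$, a small batch counterpart of $\lambda_{\max}\approx2/\eta$. The proof (Appendix C.1) uses that the weights have norm $O(\gamma)$, a scaling identified for the perceptron by Sclocchi and Wyart [21].

### 4.2 Exactly solvable cases

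For whitened inputs and symmetric losses, the closure reduces to a scalar recursion. Let $k(\gamma)$ be the limit of $\hat{\mathcal K}_{\lfloor T/\eta\rfloor}$, taken first in probability as $d\to\infty$ and $B/d\to0$, and then as $T\to\infty$.

**Proposition 4.2.** *Let $|\phi|^2=d$, $\mathbb E\phi\phi^\top=I$ and $\rho=0$, and assume (2).*

*(a) For softmax regression started at zero, with uniform labels independent of $\phi$, the limit $k(\gamma)$ exists and*
$$\lim_{\gamma\to\infty}k(\gamma)=k_C:=\frac{C}{2(C-1)}\Big(\mathbb E\max_{j\le C}\zeta_j\Big)^2,\qquad\zeta\sim\mathcal N(0,I_C).$$

*(b) For a linear model with $n$ outputs and $f_x(z)=\sum_{j\le n}\log\cosh z_j$, started from $\mathcal N(0,I/P)$, we have $k(2)=n$.*

Part (b) shows that the ceiling $\chi=n$ cannot be lowered in general. Part (a) gives $k_2=1/\pi$, $k_{10}\approx1.32$ and $k_{1000}\approx5.26$, with $k_C\sim\log C$. So the value $1$ has no special status for the trace estimator under cross-entropy, even in a linear model.

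The example in (a) also shows that $\mathcal S_t$ needs two independent runs. If both Hessians are evaluated at the same parameters, the limiting ratio $\mathcal S/\hat{\mathcal K}$ for $C=2$ grows like $\gamma/6$ (Appendix C.2).

## 5 Discussion

In the models studied here, the stochastic edge of stability is a constraint on whole trajectories. It requires no assumption on the sign of a cubic term, on an eigengap or on progressive sharpening. The general threshold belongs to a ratio of averaged Hessians. The trace estimator inherits a ceiling from the rank of those Hessians, which is one reason its critical value depends on the loss and the number of outputs.

The plateau and its dependence on the number of classes agree qualitatively with the ImageNet measurements of [7]. We do not derive their value near $2$. Those experiments use wide networks, momentum and repeated passes over the data, all of which lie outside our assumptions.

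There are three further limitations. Our general bounds concern time averages, so they do not show that the threshold is crossed only once. In nonlinear networks they concern the Hessian of the unregularized loss, which can differ substantially from its Gauss–Newton part [7]. Finally, $M_T$ grows quickly with $T$, and we have not optimized the rate $P^{-1/6}$.

The most useful extension would be to data that are reused when their number is comparable to $P$. Each example then feels its own earlier updates, and the closure would need a memory term.

## A Gaussian closure

We define a function that measures the failure of the closure and show that it is small under the Gaussian law. Lindeberg replacement [22], applied to that same function, then transfers the bound to SGD. The Gaussian estimate uses the Poincaré inequality twice, in the spirit of [23]. It is related to the near-linearity of random projections [24].

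### A.1 Moment lemma

We write $\|\cdot\|_p$ for the $L^p$ norm, over $x$, of the Euclidean or Frobenius norm.

**Lemma A.1.** *For any fixed matrix $X$ with $P$ rows, $\|J_xX\|_8\le\kappa\|X\|_F$. In particular $\|J_x\|_8\le\kappa\sqrt P$. For independent $x,x'$, vectors $a_x\in\mathbb R^n$ and matrices $S_x\in\mathbb R^{n\times n}$,*
$$\mathbb E\|J_xJ_{x'}^\top\|_F^3\le\kappa^6P^{3/2},\qquad|\mathbb EJ_x^\top a_x|\le\kappa\|a_x\|_2,$$
$$\|\mathbb EJ_x^\top S_xJ_x\|_{op}\le\kappa^2\|S_x\|_2,\qquad\|\mathbb EJ_x^\top S_xJ_x\|_F\le\kappa^2\sqrt P\,\|S_x\|_2.$$

*Proof.* For the first claim, apply Minkowski's inequality in $L^4$ to $\sum_j|J_xX_j|^2$, where the $X_j$ are the columns of $X$. Taking $X=J_{x'}^\top$ and averaging over $x'$ gives the third moment bound. The next two bounds follow by pairing with unit vectors and using Hölder's inequality. The last follows from $\|\cdot\|_F\le\sqrt P\|\cdot\|_{op}$. ∎

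It follows that
$$|\nabla\mathcal L|\le\kappa^2,\qquad\mathrm{tr}\,Q_t\le\kappa^4P,\qquad\|H_t\|_{op}+\|Q_t\|_{op}\le M.$$
Since $\|U_t\|_{op}\le1+M\eta_t$ and $\eta_t^2/B\le\kappa\eta_t/P$, the recursion (3) gives
$$\|U_{t-1}\cdots U_s\|_{op}\le M_T,\qquad\|\Sigma_t\|_{op}\le M_T/P.\tag{6}$$

### A.2 The closure error

Define
$$\begin{aligned}
G_t(\theta)&=\nabla\mathcal L(\theta)-b_t-H_t(\theta-m_t),\\
Y_t(\theta)&=P^{-1/2}\big(\nabla^2\mathcal L(\theta)-H_t\big),\\
Z_t(\theta)&=P^{-1/2}\big(\mathbb E_x[\nabla\ell_x(\theta)\nabla\ell_x(\theta)^\top]-Q_t\big).
\end{aligned}$$
Regard $F_t=(G_t,\,Y_t,\,Z_t,\,\psi-\mathbb E\psi(\vartheta_t))$ as one Euclidean vector, with Frobenius norms on the matrix components. Set
$$\Phi_t=\big(|F_t|^2+P^{-1/3}\big)^{1/2}.$$

**Lemma A.2.** *At every $\theta$,*
$$|\nabla\Phi_t|\le M,\qquad\|\nabla^2\Phi_t\|_F\le M\sqrt P,\qquad\|\nabla^3\Phi_t\|_{op}\le MP^{1/3}.\tag{7}$$
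*Moreover, $\mathbb E\Phi_t(\vartheta_t)\le M_TP^{-1/6}$.*

*Proof.* We drop the index $t$.

*Directional derivatives.* Fix a unit vector $v$ and $j\in\{1,2,3\}$. The $j$-th derivative of $\nabla\mathcal L$ along $v$ has the form $\mathbb EJ_x^\top a_x$ with $|a_x|\le M|J_xv|^j$. The corresponding derivatives of $Y$ and $Z$ have the form $P^{-1/2}\mathbb EJ_x^\top S_xJ_x$ with $\|S_x\|_F\le M|J_xv|^j$. Since $2j\le8$, Lemma A.1 gives
$$|\nabla^jF[v,\dots,v]|\le M.\tag{8}$$

*The Jacobian in Frobenius norm.* Each of the tensors $\nabla Y$ and $\nabla Z$ equals $P^{-1/2}\mathbb E[(J_x^\top)^{\otimes3}\tau_x]$ for a bounded tensor $\tau_x\in(\mathbb R^n)^{\otimes3}$. Its squared Frobenius norm is
$$P^{-1}\,\mathbb E_{x,x'}\big\langle\tau_x,(J_xJ_{x'}^\top)^{\otimes3}\tau_{x'}\big\rangle\le M\sqrt P.\tag{9}$$
Also $\nabla G=\sqrt P\,Y$. Therefore
$$\|\nabla F\|_F\le\sqrt P\,|F|+MP^{1/4}\le M\sqrt P\,\Phi,\tag{10}$$
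where we used $\Phi\ge P^{-1/6}$.

*Derivatives of $\Phi$.* Write $\Phi=\nu\circ F$ with $\nu(a)=(|a|^2+P^{-1/3})^{1/2}$. The first three derivatives of $\nu$ are bounded by $1$, $1/\nu$ and $6/\nu^2$. With (8), the chain rule gives the first and third bounds in (7). For the second,
$$\nabla^2\Phi=(\nabla F)^\top(\nabla^2\nu)\nabla F+\nabla\nu\cdot\nabla^2F.$$
The first term has Frobenius norm at most $\|\nabla F\|_{op}\|\nabla F\|_F/\Phi\le M\sqrt P$, by (10). The second is a symmetric $P\times P$ matrix with operator norm at most $M$, by (8).

*The Gaussian value.* Every component of $F(\vartheta)$ has mean zero. The Gaussian Poincaré inequality states that $\mathbb E|a(\vartheta)|^2\le\|\Sigma\|_{op}\mathbb E\|\nabla a(\vartheta)\|_F^2$ for a centered vector function $a$. By (6) and (9),
$$\mathbb E\|Y\|_F^2+\mathbb E\|Z\|_F^2+\mathrm{Var}\,\psi(\vartheta)\le M_TP^{-1/2}.$$
A second application gives $\mathbb E|G|^2\le P\|\Sigma\|_{op}\mathbb E\|Y\|_F^2\le M_TP^{-1/2}$. Thus $\mathbb E\Phi(\vartheta)\le P^{-1/6}+M_TP^{-1/4}$. ∎

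### A.3 Proof of Theorem 2.2

Fix $r\le N$. Set $V_r=\Phi_r$, and for $t<r$ define
$$V_t(\theta)=\mathbb E\,V_{t+1}\Big(m_{t+1}+U_t(\theta-m_t)+\sum_{i=1}^B\zeta_i\Big),$$
where the $\zeta_i$ are independent with law $\mathcal N(0,\eta_t^2Q_t/B^2)$. By (3), this random affine map sends the law of $\vartheta_t$ to that of $\vartheta_{t+1}$. Hence $\mathbb EV_0(\theta_0)=\mathbb E\Phi_r(\vartheta_r)$.

Each $V_t$ is an average of translates of $\Phi_r$, composed with the matrix $U_{r-1}\cdots U_t$. By (6), it satisfies (7) with $M_T$ in place of $M$.

The SGD step can be written exactly as
$$\theta_{t+1}=m_{t+1}+U_t(\theta_t-m_t)-\eta_tG_t(\theta_t)+\sum_{i=1}^B\xi_i,\qquad\xi_i=-\frac{\eta_t}{B}\big(\nabla\ell_{x_{t,i}}-\nabla\mathcal L\big)(\theta_t).$$
Condition on $\theta_t$. The $\xi_i$ are then independent and centered, and
$$\mathrm{Cov}\,\xi_i-\mathrm{Cov}\,\zeta_i=\frac{\eta_t^2}{B^2}\big(\sqrt P\,Z_t-\nabla\mathcal L\nabla\mathcal L^\top\big)(\theta_t),\qquad\mathbb E|\xi_i|^3+\mathbb E|\zeta_i|^3\le M\frac{\eta_t^3}{B^3}P^{3/2}.$$

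Deleting the term $\eta_tG_t$ changes the conditional expectation of $V_{t+1}$ by at most $M_T\eta_t|G_t|$. We then replace the $\xi_i$ by the $\zeta_i$ one at a time. At each replacement, we expand $V_{t+1}$ around the sum of the other terms, which is independent of both $\xi_i$ and $\zeta_i$. The linear terms vanish in expectation. The quadratic terms and the remainders contribute in total at most
$$M_TB\Big[\sqrt P\,\frac{\eta_t^2}{B^2}\big(\sqrt P\,\|Z_t\|_F+1\big)+P^{1/3}\frac{\eta_t^3}{B^3}P^{3/2}\Big]\le M_T\eta_t\big(\|Z_t\|_F+P^{-1/6}\big),$$
because $\eta_t/B\le\kappa/P$. Each of $|G_t|$, $\|Z_t\|_F$ and $P^{-1/6}$ is at most $\Phi_t$. Hence
$$|\mathbb EV_{t+1}(\theta_{t+1})-\mathbb EV_t(\theta_t)|\le M_T\eta_t\,\mathbb E\Phi_t(\theta_t).$$
Summing over $t<r$ and using Lemma A.2 gives
$$\mathbb E\Phi_r(\theta_r)\le M_TP^{-1/6}+M_T\sum_{t<r}\eta_t\,\mathbb E\Phi_t(\theta_t).$$
The discrete Gronwall inequality yields $\mathbb E\Phi_r(\theta_r)\le M_TP^{-1/6}$. Both errors in the theorem are components of $F_r(\theta_r)$, so the proof is complete. ∎

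## B Stochastic edge of stability

### B.1 Lemmas on noise and entropy

The first lemma is the Gaussian variance lower bound of Cacoullos [25], together with some consequences.

**Lemma B.1.** *Let $\vartheta\sim\mathcal N(m,\Sigma)$, and define $b,H,Q,\bar H_x$ as above. Then*
$$Q\succeq\mathbb E_x[\bar H_x\Sigma\bar H_x],\qquad|b|^2+\mathrm{tr}(H\Sigma H)\le\mathbb E|\nabla\mathcal L(\vartheta)|^2.$$
*If $\Sigma\succ0$, then*
$$\mathrm{tr}(\Sigma^{-1}Q)\ge\mathbb E_x\|\bar H_x\|_F^2,\qquad\mathrm{tr}(\Sigma^{-1}Q)\ge(\mathrm{tr}H)^2/\chi.$$

*Proof.* Write $\vartheta=m+\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Integration by parts gives $\mathbb E_\zeta[\nabla\ell_x(\vartheta)\zeta^\top]=\bar H_x\Sigma^{1/2}$. The functions $1,\zeta_1,\dots,\zeta_P$ are orthonormal, so Bessel's inequality gives
$$\mathbb E_\zeta(v\cdot\nabla\ell_x)^2\ge v^\top\bar H_x\Sigma\bar H_xv\quad\text{for all }v.\tag{11}$$
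This proves the first claim. Applying Bessel's inequality to the coordinates of $\nabla\mathcal L$, and keeping the constant term, proves the second.

Let $\Sigma$ have eigenvalues $s_i>0$. For symmetric $A$, working in the eigenbasis of $\Sigma$,
$$\mathrm{tr}(\Sigma^{-1}A\Sigma A)=\frac12\sum_{i,j}A_{ij}^2\Big(\frac{s_i}{s_j}+\frac{s_j}{s_i}\Big)\ge\|A\|_F^2.$$
This proves the third claim. Since $\bar H_x$ has rank at most $n$,
$$\mathbb E_x\|\bar H_x\|_F^2\ge\mathbb E_x(\mathrm{tr}\bar H_x)^2/n\ge(\mathrm{tr}H)^2/n.$$

Finally, let $n=1$ and let $f_x$ be monotone. Write $J_x\vartheta=J_xm+\sqrt s\,\zeta$ with $\zeta$ scalar. Since $f_x'$ has constant sign and $\mathbb E\zeta_\pm^2=1/2$,
$$s(\mathbb Ef_x'')^2=(\mathbb E\zeta f_x')^2\le\max_\pm\big(\mathbb E\zeta_\pm|f_x'|\big)^2\le\tfrac12\mathbb E(f_x')^2.$$
Thus (11) holds with its right side doubled, which gives $\chi=1/2$. ∎

**Lemma B.2.** *The closure satisfies $\sqrt{\mathrm{tr}\Sigma_N}\le\kappa^2T+\sqrt{\mathrm{tr}\Sigma_0+\kappa^5T}$. If $\mathrm{tr}\Sigma_0=\sigma^2\ge\kappa^{-2}$, then $\mathrm{tr}\Sigma_N\le\sigma^2(1+2\kappa^7T)^2$.*

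*Proof.* Lemma B.1 gives $\|H_t\Sigma_t^{1/2}\|_F\le\kappa^2$. Since $0\le1-\eta_t\rho\le1$, we obtain
$$\mathrm{tr}\Sigma_{t+1}\le\big(\sqrt{\mathrm{tr}\Sigma_t}+\kappa^2\eta_t\big)^2+\kappa^5\eta_t.$$
The first claim follows by induction, using $(a+b)^2+e\le(a+\sqrt{b^2+e})^2$ for $a,b,e\ge0$. Dividing it by $\sigma$ gives the upper bound $\kappa^3T+\sqrt{1+\kappa^7T}\le1+2\kappa^7T$. ∎

Let $k_t=\eta_t\,\mathrm{tr}H_t/2B$ be the closure's value of the trace estimator.

**Lemma B.3.** *Suppose that $\Sigma_s\succeq I/(MP)$ at some step $s$, and that $B/P$ is small enough in terms of $\kappa,n,T$. Then for $s\le t<N$,*
$$\frac{\log\det\Sigma_{t+1}-\log\det\Sigma_t}{4B}\ge\frac{\eta_t^2}{4B^2}\mathrm{tr}(\Sigma_t^{-1}Q_t)-k_t-\frac{\eta_t\rho P}{2B}-M_T\frac BP.$$

*Proof.* We have $\eta_t\le\kappa B/P$, so all the step sizes are small. Then $\lambda_{\min}(\Sigma_{t+1})\ge(1-M\eta_t)^2\lambda_{\min}(\Sigma_t)$, and hence $\Sigma_t\succeq I/(M_TP)$.

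Set $X=\Sigma_t^{-1/2}(\Sigma_{t+1}-\Sigma_t)\Sigma_t^{-1/2}$. By (3) and (6), $\|X\|_{op}\le M_T\eta_t\le1/2$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\log\det(I+X)\ge\mathrm{tr}X-M_T\eta_t^2P.$$
With $A=H_t+\rho I$,
$$\mathrm{tr}X=-2\eta_t\,\mathrm{tr}A+\eta_t^2\,\mathrm{tr}(\Sigma_t^{-1}A\Sigma_tA)+\frac{\eta_t^2}{B}\mathrm{tr}(\Sigma_t^{-1}Q_t).$$
The middle term is nonnegative. Divide by $4B$ and use $\eta_t^2P/B\le\kappa^2B/P$. ∎

### B.2 Proof of Proposition 3.1

The operator $\mathcal A_t+\mathcal B_t$ preserves the positive semidefinite order. By Lemma B.1, $\Sigma_{t+1}\succeq(\mathcal A_t+\mathcal B_t)\Sigma_t$. Iterating, taking traces and applying Lemma B.2 proves (a).

At a fixed point, $0\preceq(\mathcal A+\mathcal B)^j\Sigma\preceq\Sigma$ for all $j$. Every symmetric matrix lies between $-a\Sigma$ and $a\Sigma$ for some $a>0$, so the powers of $\mathcal A+\mathcal B$ are bounded. This operator is self-adjoint for the trace inner product, and its eigenvalues are therefore at most $1$. Thus $\mathcal B\le I-\mathcal A$ as quadratic forms. Since $I-\mathcal A$ is positive definite, (b) follows. ∎

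### B.3 Proof of Theorem 3.2

The quantities $|\hat{\mathcal K}_t|$, $|k_t|$ and $\mathcal S_t$ are bounded by $M$. We may therefore assume that $B/P$ is small enough for Lemma B.3, since otherwise the theorem follows by enlarging $M_T$.

The arithmetic–geometric mean inequality and Lemma B.2 give
$$\log\det\Sigma_N-\log\det\Sigma_0\le P\log\frac{\mathrm{tr}\Sigma_N}{\sigma^2}\le2P\log(1+2\kappa^7T).$$
Averaging Lemma B.3 over $t<N$ then yields
$$\Big\langle\frac{\eta^2}{4B^2}\mathrm{tr}(\Sigma^{-1}Q)\Big\rangle\le\langle k\rangle+\beta+M_T\frac BP.\tag{12}$$
By Lemma B.1, the left side is at least $\langle k^2\rangle/\chi$. It is also at least $\langle\tilde{\mathcal S}\rangle$, where $\tilde{\mathcal S}_t=(\eta_t/2B)^2\,\mathbb E_x\|\bar H_{x,t}\|_F^2$.

It remains to pass from the closure to SGD. First,
$$|\hat{\mathcal K}_t-k_t|\le\kappa P^{-1/2}\|\nabla^2\mathcal L(\theta_t)-H_t\|_F,$$
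which has expectation at most $M_TP^{-1/6}$ by Theorem 2.2.

Second, consider $\Psi(\theta,\theta')=P^{-2}\mathbb E_x\mathrm{tr}[\nabla^2\ell_x(\theta)\nabla^2\ell_x(\theta')]$. For $j\le3$, its $j$-th derivative in either argument along a unit vector $v$ is bounded by
$$MP^{-2}\,\mathbb E\big[\|J_x\|_F^4\,|J_xv|^j\big]\le M,$$
by Cauchy–Schwarz. Applying Theorem 2.2 to each argument in turn gives $|\mathcal S_t-\tilde{\mathcal S}_t|\le M_TP^{-1/6}$.

Hence (4) holds with
$$\varepsilon=M\langle|\hat{\mathcal K}-k|\rangle+M_T(P^{-1/6}+B/P).$$
For (5), let $a=\langle\hat{\mathcal K}\rangle$. Jensen's inequality gives $a(a-\chi)/\chi\le\beta+\varepsilon$. If $a>\chi$, the left side is at least $a-\chi$. ∎

### B.4 Proof of Corollary 3.3

With probability tending to one, $|u_0|$ is bounded by a fixed constant. On this event we bound $u_t$ deterministically, starting from the output layer $u^{\rm out}$.

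For cross-entropy, the gradient with respect to $u^{\rm out}$ is bounded, so $|u_t^{\rm out}|=O(1+T)$. For MSE, let $e_i$ and $y_i$ be the residuals and labels of the batch. The hidden activations are bounded, so for small $\eta$,
$$|u^{\rm out}_{t+1}|^2-|u^{\rm out}_t|^2\le\frac\eta B\sum_i\big(-2e_i\cdot(e_i+y_i)+|e_i|^2\big)\le\frac\eta B\sum_i|y_i|^2.$$
This gives the same bound.

The gradient with respect to any other block of $u$ is bounded by a polynomial in the norms of the layers above it. By downward induction, $|u_t|\le R(T)$ for a polynomial $R$.

Replace $u$ inside $f_x$ by a smooth cutoff that is the identity on the ball of radius $R(T)+1$ and takes values of size $O(R(T)+1)$. This changes neither the run nor its Hessians. The new loss satisfies Assumption 2.1 with $\kappa$ polynomial in $T$. Since $P/NB=O(\gamma/T)$, we have $\beta=O(\log T/T)$ at fixed $\gamma$.

The $W$-block of $\bar H_{x,t}$ has rank at most $w$, and the $u$-block has trace bounded by $M$. Therefore
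$$\mathbb E_x\|\bar H_{x,t}\|_F^2\ge(\mathrm{tr}H_t)^2/w-MP,$$
so $\tilde{\mathcal S}_t\ge k_t^2/w-M/P$. Inserting this in (12) gives (5) with $w$ in place of $\chi$. Choose $T$ so that $\beta\le\delta/2$, and apply Markov's inequality to $\varepsilon$. ∎

### B.5 Proof of Corollary 3.4

Fix $T\ge2$ and consider any window of $N=\lfloor T/\eta\rfloor$ consecutive steps. Condition on its first iterate, and start the closure there with $\Sigma_0=0$.

We have $\eta^2Q_t/B\succeq\eta I/(\kappa^2P)$. Hence $\Sigma_s\succeq I/(MP)$ at step $s=\lceil1/\eta\rceil$, provided that $B/P$ is small. By Lemma B.2,
$$\log\det\Sigma_N-\log\det\Sigma_s\le MP\log T.$$

Apply Lemmas B.3 and B.1 from step $s$ onward. The first $s$ steps contribute at most $M/T$ to the averages, and $P/NB\le M/T$. As in Appendix B.3, the conditional expectation of the window average of $\hat{\mathcal K}$ is at most
$$\chi+\frac{\eta\rho P}{2B}+M\frac{\log T}{T}+M_T\big(P^{-1/6}+B/P\big).$$
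No constant depends on the starting point. Dividing a long run into windows gives the same bound on its limiting average. Let $P\to\infty$ and $B/P\to0$, and then let $T\to\infty$. ∎

## C Cross-entropy loss

### C.1 Proof of Theorem 4.1

Let $z$ be the logits, $p$ the predicted probabilities and $g=p-e_y$. Then $|g|^2\le2$ and $J_xJ_x^\top=dI$. In this proof, $a,A_1,A_2,A_3$ are positive constants that depend only on $C,\alpha,\kappa_0$. We may assume that $\eta\le1$.

**Upper bound.** For a vector $v$ whose entries sum to zero,
$$\mathbb E[(v\cdot g)^2\mid\phi]\ge\mathrm{Var}(v_y\mid\phi)\ge\alpha|v|^2.$$
Hence $\mathbb E|g|^2\ge\alpha$ and $\mathbb E_x[\nabla\ell_x\nabla\ell_x^\top]\succeq\alpha^2I$. Corollary 3.4 applies with $n=C-1$. For $C=2$ the loss is monotone, so $\chi=1/2$.

The lower bound takes four steps.

**Step 1: SGD often has norm $O(\gamma)$.** We have
$$\mathbb E[\ell_x\mid\phi]\ge\alpha\big(\max_jz_j-\min_jz_j\big)\ge\alpha|z|/\sqrt C.$$
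Hölder's inequality gives $\mathbb E|z|\ge(\mathbb E|z|^2)^{3/2}(\mathbb E|z|^4)^{-1/2}$, so $\mathcal L(\theta)\ge a|\theta|$. By convexity,
$$\theta\cdot\nabla\mathcal L(\theta)\ge a|\theta|-\log C.\tag{13}$$
Expanding (1) and using $\gamma\ge1$, we obtain
$$\mathbb E|\theta_{t+1}|^2\le\mathbb E|\theta_t|^2+\eta\big(A_1\gamma-2a\,\mathbb E|\theta_t|\big),\qquad A_1=2\log C+2\kappa_0^2+2.$$
The upper limit of the time average of $\mathbb E|\theta_t|$ is thus at most $A_1\gamma/2a$. Call a step *good* if $|\theta_t|\le A_1\gamma/a$. By Markov's inequality, the expected fraction of good steps has lower limit at least $1/2$.

**Step 2: the closure stays at this scale.** Start the closure at a good step with $\Sigma_0=0$, and let $R_t=\mathbb E|\vartheta_t|^2$. Integration by parts gives
$$m_t\cdot b_t+\mathrm{tr}(H_t\Sigma_t)=\mathbb E[\vartheta_t\cdot\nabla\mathcal L(\vartheta_t)].$$
Every Gaussian vector satisfies $\mathbb E|\vartheta|^4\le3(\mathbb E|\vartheta|^2)^2$, so $\mathbb E|\vartheta_t|\ge\sqrt{R_t}/2$. Combining (3), (13) and Lemma B.1,
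$$R_{t+1}\le R_t+\eta\big(A_1\gamma-a\sqrt{R_t}\big).$$
Hence, for all $t$,
$$\mathrm{tr}\Sigma_t\le R_t\le(A_1\gamma/a)^2+A_1\gamma\le A_2\gamma^2.$$

**Step 3: curvature must absorb the injected noise.** Taking the trace in (3) gives
$$\mathrm{tr}\Sigma_{t+1}\ge\mathrm{tr}\Sigma_t+\eta\big(\alpha\gamma-2\,\mathrm{tr}(H_t\Sigma_t)\big).$$
Over a window of $N_0=\lceil2A_2\gamma/(\alpha\eta)\rceil$ steps, Step 2 therefore forces
$$\langle\mathrm{tr}(H\Sigma)\rangle\ge\alpha\gamma/4.\tag{14}$$

**Step 4: from the weighted trace to the trace.** Let $S_x=J_x\Sigma_tJ_x^\top$ and $\bar h_x=\mathbb E_{\vartheta_t}\nabla^2f_x(J_x\vartheta_t)\succeq0$. Then $\mathrm{tr}(\bar h_xS_x)\le\mathrm{tr}\bar h_x\,\mathrm{tr}S_x$. Integration by parts also gives
$$\mathrm{tr}(\bar h_xS_x)=\mathbb E_{\vartheta_t}[g\cdot J_x(\vartheta_t-m_t)]\le\sqrt{2\,\mathrm{tr}S_x}.$$
Use the first bound when $\mathrm{tr}S_x\le A_3\gamma^2$ and the second otherwise. Since $\mathbb E_x\mathrm{tr}S_x\le\kappa_0^2A_2\gamma^2$,
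$$\mathrm{tr}(H_t\Sigma_t)\le A_3\gamma^2\,\mathbb E_x\mathrm{tr}\bar h_x+\sqrt{2/A_3}\;\kappa_0^2A_2\gamma.$$
Choose $A_3$ so that the last term is at most $\alpha\gamma/8$. Since $k_t=\frac\gamma2\mathbb E_x\mathrm{tr}\bar h_x$, inequality (14) gives $\langle k\rangle\ge\alpha/(16A_3)$.

The training time of this window is bounded independently of $d$. By Theorem 2.2, for large $d$, every window that starts at a good step has conditional expected average of $\hat{\mathcal K}$ at least $\alpha/(32A_3)$. All other windows contribute a nonnegative amount. Averaging over starting steps and using Step 1 proves the lower bound with $c=\alpha/(64A_3)$. ∎

### C.2 Proof of Proposition 4.2

In both cases, symmetry and whitening imply by induction that $m_t=0$ and $\Sigma_t=s_tI/d$. The recursion for $s_t$ is an Euler scheme with step $\eta=\gamma B/d\to0$, up to terms of order $\eta^2$. Its coefficients are Gaussian averages of functions with bounded second derivatives, so they are Lipschitz in $s\ge0$. By Theorem 2.2, it suffices to study the limiting ODE.

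**(a)** Let $p=\mathrm{softmax}(\sqrt s\,\zeta)$, and define
$$h(s)=1-\mathbb E|p|^2,\qquad q(s)=\mathbb E|p-e_y|^2=2-2/C-h(s).$$
Then $H=hI/(C-1)$ and $Q=qI/(C-1)$, so
$$(C-1)\dot s=\gamma q(s)-2s\,h(s),\qquad k=\gamma h(s)/2.$$
Integration by parts gives $\sqrt s\,h(s)=\mathbb E[\zeta\cdot p]$, which tends to $\mathbb E\max_j\zeta_j$ as $s\to\infty$. The right side of the ODE is therefore positive at $s=0$ and negative for large $s$. The solution increases to its smallest zero $s_\gamma$, where
$$k(\gamma)=\frac{s_\gamma\,h(s_\gamma)^2}{q(s_\gamma)}.$$
Since $h\le1-1/C\le q$, we have $s_\gamma\ge\gamma/2$. Letting $\gamma\to\infty$ gives $k_C$.

For $C=2$, evaluating both Hessians at the same parameters gives the ratio
$$\frac{\eta}{2B}\,\frac{\mathbb E\|\nabla^2\ell_x(\vartheta)\|_F^2}{\mathrm{tr}H}=\gamma\,\frac{\mathbb E(p_1p_2)^2}{\mathbb E\,p_1p_2}.$$
The logit difference is a centered Gaussian of variance $2s_\gamma\to\infty$. As functions of this difference, $p_1p_2$ and $(p_1p_2)^2$ have integrals $1$ and $1/6$. The ratio is thus asymptotic to $\gamma/6$, as stated in Section 4.2.

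**(b)** Let $z\sim\mathcal N(0,s)$. Using $s\,\mathbb E\,\mathrm{sech}^2z=\mathbb E[z\tanh z]$, the closure gives
$$\dot s=\mathbb E\big[\tanh z\,(\gamma\tanh z-2z)\big],\qquad k=\frac{\gamma n}{2}\,\mathbb E\,\mathrm{sech}^2z.$$
At $\gamma=2$, we have $\dot s<0$ for every $s>0$. Hence $s\to0$ and $k\to n$. ∎
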